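\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,latexsym}
\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{prot}[thrm]{Proposition}
\newtheorem{corl}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfnt}[thrm]{Definition}
\newtheorem{remk}[thrm]{Remark}
\newtheorem{exa}[thrm]{Example}
\newcommand{\Cg}{\mathbb{C}_g}
\newcommand{\oC}{\overline{C}_g}
\newcommand{\uC}{\underline{C}_g}

\begin{document}
\title{\bf On the best-possible bounds for copulas with given values on a continuous graph or a convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bivariate copulas with given values on a band, that is, a compact connected subset of the unit square whose vertical sections are intervals. Graphs of arbitrary continuous functions and compact convex sets are bands. We prove that such copulas exist as soon as every four of the given values can be matched by a copula. In that case we give explicit formulas for their pointwise supremum and infimum, and we characterize when the supremum is a copula. It is a copula for all admissible values if and only if the abscissas over which the band is a single point with a tangent of finite positive slope form a null set. In particular, admissible values on a compact convex set with interior points, or on a continuous nowhere differentiable graph, always have a greatest and a smallest extension to a copula.

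{\it Keywords:} Copula, Quasi-copula, Curvilinear section, Best-possible bounds, Total variation
\end{abstract}

\section{Introduction}

By Sklar's theorem~\cite{S59}, the law of a pair of random variables is determined by its margins and a copula. In practice the copula is often known only on a part of the unit square, for instance where data are plentiful or where prices of two-asset options are quoted~\cite{BLMZ13,T11}. Three questions then arise. Is there a copula with the given values? What are the best-possible bounds for such copulas? Are these bounds copulas themselves?

For an arbitrary compact set, Tankov~\cite{T11} found the greatest and the smallest \emph{quasi-copula} with given values. Sufficient conditions for them to be copulas were given in~\cite{BJV12,BLMZ13,T11}. In general, however, they are not the best-possible bounds for copulas, even pointwise~\cite{BKLP22}.

Exact answers are known along monotone curves. For a section along an increasing curve the smallest copula exists~\cite{BMJ19}. Kokol Bukov\v{s}ek et al.~\cite{KMS24} discovered that the supremum of the copulas with a given diagonal section is governed by a total variation. Ouyang et al.~\cite{OSZ24} extended this to graphs of increasing bijections of $[0,1]$ and characterized when the supremum is a copula. Later work on curvilinear sections~\cite{OZ26,XZ26} also deals with increasing curves. Once the curve may turn back, each of its branches restricts the others. A section of a quasi-copula then need not be a section of any copula, so even the existence question requires a new answer.

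In this paper we answer the three questions, in dimension two, for every \emph{band}: a compact connected set whose vertical sections are intervals. This covers the graph of every continuous function, with no assumption of monotonicity or smoothness, and every compact convex set. We show that existence is decided by four points at a time. The exact bounds are obtained from Tankov's formulas by replacing one term with a one-sided variation. Finally, the only obstruction to a greatest copula is a set of positive measure over which the band is a curve of finite positive slope. Thus, for a continuous $\phi$, every section of a copula along $y=\phi(x)$ has a greatest copula if and only if $\{t\mid 0<\phi'(t)<\infty\}$ is a null set.

Section~\ref{Sec-Pre} collects the notions that we need. The existence criterion is proved in Section~\ref{Sec-Ex} and the formulas for the bounds in Section~\ref{Sec-Formula}. Section~\ref{Sec-Cop} characterizes when the supremum is a copula and settles two questions of~\cite{OSZ24}. Section~\ref{Sec-Coin} compares the exact bounds with those for quasi-copulas.

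\section{Preliminaries}\label{Sec-Pre}

Throughout, ``increasing'' and ``between'' are meant in the weak sense, $t^+=\max\{t,0\}$, and $\lambda$ is Lebesgue measure. For $R=[x,x']\times[u,v]$ we write
\[
V_Q(R)=Q(x',v)-Q(x',u)-Q(x,v)+Q(x,u).
\]

\begin{dfnt}\cite{N06}
Let $Q\colon[0,1]^2\to[0,1]$ satisfy $Q(t,0)=Q(0,t)=0$ and $Q(t,1)=Q(1,t)=t$ for all $t$. It is a \emph{quasi-copula} if it is increasing and $1$-Lipschitz in each variable. It is a \emph{copula} if $V_Q(R)\geq0$ for every rectangle $R$.
\end{dfnt}

The copulas form a compact set in the uniform norm, and the pointwise supremum and infimum of a nonempty set of copulas are quasi-copulas~\cite{N06,NQRU04}. We write $\Pi(x,y)=xy$.

For $S\subseteq[0,1]^2$ put
\[
S^*=S\cup(\{0,1\}\times[0,1]),\qquad S^*_v=\{s\mid (s,v)\in S^*\}.
\]
A \emph{prescription} on $S$ is a function $g\colon S\to[0,1]$ with $g(0,v)=0$ and $g(1,v)=v$ whenever these points lie in $S$. We extend $g$ to $S^*$ by the same equalities. Let $\Cg$ be the set of copulas that agree with $g$ on $S$. We call $g$ \emph{admissible} if $\Cg\neq\emptyset$, and then $\oC$ and $\uC$ denote the pointwise supremum and infimum of $\Cg$. Thus $\Cg$ has a greatest element exactly when $\oC$ is a copula.

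For compact $S$ and admissible $g$, the greatest and the smallest quasi-copula that agree with $g$ are~\cite{T11}
\begin{align*}
A_g(x,y)&=\min_{(s,z)\in S^*}\{g(s,z)+(x-s)^++(y-z)^+\},\\
B_g(x,y)&=\max_{(s,z)\in S^*}\{g(s,z)-(s-x)^+-(z-y)^+\}.
\end{align*}

Let $\Phi$ be the set of increasing bijections of $[0,1]$. Suppose that $S$ is the graph of $\phi\in\Phi$ and $g$ is admissible. Put $\Gamma(t)=g(t,\phi(t))$, $\tilde\Gamma(t)=\phi(t)-\Gamma(t)$ and $\hat\Gamma(t)=t-\Gamma(t)$. It was proved in~\cite{OSZ24}, and in~\cite{KMS24} for $\phi={\rm id}$, that for $y\geq\phi(x)$
\begin{equation}\label{eq-OSZ}
\oC(x,y)=\min\Big\{x,\ y-\tfrac12\Big(\mathbb V_x^{\phi^{-1}(y)}(\tilde\Gamma)+\tilde\Gamma(x)+\tilde\Gamma(\phi^{-1}(y))\Big)\Big\},
\end{equation}
where $\mathbb V_s^t$ is the total variation on $[s,t]$. A similar formula holds for $y\leq\phi(x)$.

\begin{dfnt}
(i) A \emph{band} is a nonempty compact connected set $S\subseteq[0,1]^2$ whose nonempty vertical sections are intervals, possibly single points. We denote its projection to the first axis by $[a,b]$ and its section over $t\in[a,b]$ by $[\phi^-(t),\phi^+(t)]$.

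(ii) A set $S\subseteq[0,1]^2$ has the \emph{intermediate value property} (IVP) if, whenever $(s,u),(t,w)\in S$ and $u<v<w$, there is $r$ between $s$ and $t$ with $(r,v)\in S$.
\end{dfnt}

\begin{lemm}\label{lem-ivp}
Every band has the IVP. The IVP is preserved by adding vertical lines $\{x\}\times[0,1]$. In particular, it passes from $S$ to $S^*$.
\end{lemm}
\begin{proof}
For a band, the sets $\{\phi^-\leq v\}$ and $\{\phi^+\geq v\}$ are projections of compact sets, hence closed. They contain $s$ and $t$, respectively, and cover the interval between $s$ and $t$. So they have a common point $r$ in this interval. For the second claim, if $(s,u)$ or $(t,w)$ lies on an added line, take $r=s$ or $r=t$.
\end{proof}

We use two involutions of the set of copulas. The \emph{rotation} sends $C$ to $x+y-1+C(1-x,1-y)$ and preserves the pointwise order. The \emph{reflection} sends $C$ to $x-C(x,1-y)$ and reverses it. They act in the same way on quasi-copulas and prescriptions, and they take bands to bands.

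We also need three facts about an arbitrary function $f\colon[a,b]\to\mathbb R$. Put ${\rm lip}f(t)=\limsup_{s\to t}|f(s)-f(t)|/|s-t|$, and let $\lambda^*$ be outer measure.
\begin{itemize}
\item[(F1)] $f$ is differentiable at almost every $t$ with ${\rm lip}f(t)<\infty$ (Stepanov's theorem, \cite[3.1.9]{F69}).
\item[(F2)] If ${\rm lip}f\leq m$ on $E$, then $\lambda^*(f(E))\leq m\lambda^*(E)$ \cite[Ch.~VII, \S6]{S37}.
\item[(F3)] If $f$ is differentiable at each point of $E$ and $f(E)$ is null, then $f'=0$ almost everywhere on $E$ \cite{SV69}.
\end{itemize}

\section{Characterization for $\Cg$ to be nonempty}\label{Sec-Ex}

In this section we decide which prescriptions are admissible. Each passage of $S$ through a horizontal strip estimates the mass of the part of the strip to the left of that passage. The criterion says that these estimates must be compatible.

\begin{dfnt}
Let $g$ be a prescription on $S$ and $u<v$. A \emph{crossing} of $[u,v]$ is a pair $c=(s,s')\in S^*_u\times S^*_v$. We write $\min c=\min\{s,s'\}$, $\max c=\max\{s,s'\}$ and
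\begin{align*}
\alpha(c)&=g(s',v)-g(s,u)-(s'-s)^+,\\
\beta(c)&=g(s',v)-g(s,u)+(s-s')^+.
\end{align*}
\end{dfnt}

Note that $\beta(c)-\alpha(c)=|s-s'|$. Consider the conditions
\begin{itemize}
\item[(E1)] $0\leq g(t,v)-g(s,v)\leq t-s$ for all $v$ and all $s\leq t$ in $S^*_v$;
\item[(E2)] $\alpha(c)\leq\beta(c')$ for all crossings $c,c'$ of the same interval with $\max c\leq\min c'$.
\end{itemize}

\begin{lemm}\label{lem-cross}
Assume {\rm (E1)}. Let $c$ be a crossing of $[u,v]$, and let $x\in S^*_u\cap S^*_v$ satisfy $\min c\leq x\leq\max c$. Then $\alpha(c)\leq g(x,v)-g(x,u)\leq\beta(c)$.
\end{lemm}
\begin{proof}
Let $c=(s,s')$. By (E1), $g(x,v)\geq g(s',v)-(s'-x)^+$ and $g(x,u)\leq g(s,u)+(x-s)^+$. Since $x$ is between $s$ and $s'$, we have $(s'-x)^++(x-s)^+=(s'-s)^+$. This gives the first inequality. The second follows likewise from $g(x,v)\leq g(s',v)+(x-s')^+$ and $g(x,u)\geq g(s,u)-(s-x)^+$.
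\end{proof}

The lemma applies to a copula $C$, viewed as a prescription on the whole square, and $C(x,v)-C(x,u)$ increases with $x$. Hence, for $C\in\Cg$ and every crossing $c$ of $[u,v]$,
\begin{equation}\label{eq-cross}
\begin{aligned}
C(x,v)-C(x,u)&\geq\alpha(c)\quad\text{if } x\geq\min c,\\
C(x,v)-C(x,u)&\leq\beta(c)\quad\text{if } x\leq\max c.
\end{aligned}
\end{equation}

\begin{thrm}\label{thm-exist}
Let $S$ have the IVP. A prescription $g$ on $S$ is admissible if and only if it satisfies {\rm (E1)} and {\rm (E2)}.
\end{thrm}
\begin{proof}
\emph{Necessity:} (E1) is clear, and (E2) follows from~\eqref{eq-cross} with $x=\max c$.

\emph{Sufficiency:} The set of copulas is compact, so it is enough to find a copula that agrees with $g$ on a given finite set $F\subseteq S$.

\emph{Step 1: a walk through $F$.} Choose $0=y_0<\dots<y_n=1$ containing all ordinates of points of $F$, and call $[y_{j-1},y_j]$ \emph{strip $j$}. List the points $(0,0)$ and $(0,1)$, then the points of $F$ by increasing abscissa, and then $(1,1)$ and $(1,0)$. Whenever two consecutive points skip a level $y_j$, use the IVP of $S^*$ to insert a point of that level between them. We obtain points $P_k=(x_k,y_{j_k})\in S^*$, $0\leq k\leq N$, with
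\[
0=x_0\leq\dots\leq x_N=1,\qquad \varepsilon_k:=j_k-j_{k-1}\in\{-1,0,1\}.
\]
\emph{Move $k$} goes from $P_{k-1}$ to $P_k$. If $\varepsilon_k\neq0$, its end points give a crossing $c_k$ of one strip. The moves that cross a fixed strip go alternately up and down. The first of them goes up along the left edge of the square, and the last goes down along the right edge.

\emph{Step 2: splitting the increments.} Put $\kappa_k=0$ if $\varepsilon_k=0$. Otherwise put
\[
\kappa_k=\max\{\alpha(c_i)\mid i\leq k,\ \text{moves $i$ and $k$ cross the same strip}\}.
\]
By (E2), $\alpha(c_k)\leq\kappa_k\leq\beta(c_k)$. Along the moves that cross strip $j$, the numbers $\kappa_k$ increase, from $0$ at the first move to $y_j-y_{j-1}$ at the last. Define
\[
p_k=g(P_k)-g(P_{k-1})-\varepsilon_k\kappa_k,\qquad q_k=x_k-x_{k-1}-p_k .
\]
If $\varepsilon_k=1$, then $p_k=\beta(c_k)-\kappa_k$ and $q_k=\kappa_k-\alpha(c_k)$. If $\varepsilon_k=-1$, these two values are interchanged. Using (E1) when $\varepsilon_k=0$, we see that $p_k,q_k\geq0$ for all $k$.

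\emph{Step 3: distributing $p_k$ and $q_k$ among the strips.} Let $k<l$ be consecutive moves among those that cross strip $j$. Call $I=\{k,\dots,l\}$ an \emph{arch} of strip $j$ if move $k$ goes up, and a \emph{trough} of strip $j$ if it goes down. Its \emph{demand} is $d(I)=\kappa_l-\kappa_k\geq0$.

Arches match upward and downward moves like brackets. So two arches are disjoint or nested. Each non-horizontal move in an arch $I$ is an end of exactly one arch, and that arch is contained in $I$. Consequently
\begin{equation}\label{eq-arch}
\sum_{i\in I}p_i=g(P_l)-g(P_{k-1})+\sum_{\text{arches }J\subseteq I}d(J)\geq\sum_{\text{arches }J\subseteq I}d(J).
\end{equation}
The inequality holds by (E1), since $P_{k-1}$ and $P_l$ have the same ordinate.

Regard $p_i$ as a supply. Go through the arches in order of increasing length, and let each arch $I$ take the amount $d(I)$ from what remains of the supplies $p_i$, $i\in I$. Before the turn of $I$, these supplies have been used only by arches strictly contained in $I$. By~\eqref{eq-arch}, enough remains. Summing over the whole walk, and using $g(P_0)=g(P_N)=0$, we find that the total supply equals the total demand. So nothing is left at the end. Let $p_{ij}\geq0$ be the amount taken from $p_i$ by an arch of strip $j$. Then $\sum_jp_{ij}=p_i$. Moreover, $p_{ij}=0$ unless $i$ lies in an arch of strip $j$, and $\sum_{i\in I}p_{ij}=d(I)$ for each such arch $I$.

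Troughs are also disjoint or nested, and for a trough $I=\{k,\dots,l\}$ condition (E1) gives
\[
\sum_{i\in I}q_i-\sum_{\text{troughs }J\subseteq I}d(J)=x_l-x_{k-1}-\big(g(P_l)-g(P_{k-1})\big)\geq0.
\]
The troughs match all non-horizontal moves of the part of the walk from $P_n=(0,1)$ to $P_{N-n}=(1,1)$, and $q_i=0$ outside this part. As $g(1,1)-g(0,1)=1$, the total supply again equals the total demand. The same procedure yields numbers $q_{ij}\geq0$ with the corresponding properties for troughs.

\emph{Step 4: the copula.} Put $m_{ij}=p_{ij}+q_{ij}$. Then $\sum_jm_{ij}=x_i-x_{i-1}$. The demands of the arches and troughs of strip $j$ telescope, so $\sum_im_{ij}=y_j-y_{j-1}$. Spread the mass $m_{ij}$ uniformly over $[x_{i-1},x_i]\times[y_{j-1},y_j]$; degenerate rectangles receive no mass. This defines a copula $C$.

Fix $k$, and let $\sigma_j$ be the sum of $\varepsilon_i\kappa_i$ over the moves $i\leq k$ that cross strip $j$. If $j>j_k$, every arch of strip $j$ that begins by move $k$ also ends by move $k$. Hence $\sum_{i\leq k}p_{ij}=-\sigma_j$. If $j\leq j_k$, the same holds for the troughs of strip $j$. Since the first crossing has $\kappa=0$, we get $\sum_{i\leq k}q_{ij}=\sigma_j$. Therefore
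\[
C(P_k)=\sum_{i\leq k}\Big(p_i-\sum_{j>j_k}p_{ij}+\sum_{j\leq j_k}q_{ij}\Big)=\sum_{i\leq k}(p_i+\varepsilon_i\kappa_i)=g(P_k).
\]
In particular, $C$ agrees with $g$ on $F$.
\end{proof}

Each of the conditions on $g$ involves at most four points of $S$. This gives the following principle.

\begin{corl}\label{cor-four}
Let $S$ have the IVP. A function on $S$ extends to a copula if and only if its restriction to every set of at most four points does.
\end{corl}

\begin{exa}
Let $Q$ be the quasi-copula
\[
Q(x,y)=\min\{x,\,y,\,(x-\tfrac13)^++(y-\tfrac13)^+,\,\tfrac13+(x-\tfrac23)^++(y-\tfrac23)^+\}
\]
from~\cite{T11}. Let $g$ be its restriction to the polygonal graph with vertices $(0,0)$, $(\frac14,\frac13)$, $(\frac13,\frac23)$, $(\frac23,\frac23)$, $(\frac34,\frac13)$, $(1,0)$. The crossings $c=(\frac14,\frac13)$ and $c'=(\frac34,\frac23)$ of $[\frac13,\frac23]$ have $\alpha(c)=\frac14>\frac1{12}=\beta(c')$. So no copula has this section. Any three values of a bivariate quasi-copula can be matched by a copula (see~\cite{DDFU13,MSS10}). Hence four cannot be replaced by three in Corollary~\ref{cor-four}.
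\end{exa}

\begin{remk}
Without the IVP, no fixed number $N$ of points is enough. Take $\phi={\rm id}$. Let $\tilde\Gamma$ be $\min\{t,1-t,\frac13\}$ plus $N+1$ congruent triangular teeth with slopes $\pm1$ whose bases fill $[\frac13,\frac23]$. Then $\Gamma={\rm id}-\tilde\Gamma$ is a diagonal section. By~\eqref{eq-OSZ}, the largest possible value at $(\frac13,\frac23)$ is $\frac16$. If one tooth is removed, it becomes $\theta=\frac16+\frac1{6(N+1)}$. Now prescribe $\Gamma$ on the diagonal and $\theta$ at $(\frac13,\frac23)$. No copula has these values. Any $N$ of them can be matched, because $N$ points miss the interior of the base of some tooth.
\end{remk}

\section{Representation of the pointwise supremum and infimum of $\Cg$}\label{Sec-Formula}

In this section $S$ has the IVP and $g$ is admissible. Adding a vertical line preserves the IVP, so Theorem~\ref{thm-exist} describes all vertical sections of the members of $\Cg$. We first introduce the quantities that replace the total variation.

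For $x\in[0,1]$ and $u<v$, let $c$ range over the crossings of $[u,v]$ and put
\[
l_x(u,v)=\sup\{\alpha(c)\mid\max c\leq x\},\qquad r_x(u,v)=\inf\{\beta(c)\mid\min c\geq x\}.
\]
Then let $u=z_0<\dots<z_m=v$ range over the partitions of $[u,v]$ and put
\[
L_x(u,v)=\sup\sum_{i=1}^m l_x(z_{i-1},z_i),\qquad U_x(u,v)=\inf\sum_{i=1}^m r_x(z_{i-1},z_i).
\]
We set $L_x(u,u)=U_x(u,u)=0$. Both quantities increase with $x$. The crossings $(0,0)$ and $(1,1)$, together with~\eqref{eq-cross}, give
\begin{equation}\label{eq-LU}
0\leq L_x(u,v)\leq C(x,v)-C(x,u)\leq U_x(u,v)\leq v-u\qquad(C\in\Cg).
\end{equation}
The rotation sends a crossing $c$ of $[u,v]$ to a crossing of $[1-v,1-u]$ whose $\beta$-value is $v-u-\alpha(c)$. So $U_{1-x}(1-v,1-u)$, computed for the rotated prescription, equals $v-u-L_x(u,v)$. Finally, define
\[
D_x(z,y)=\begin{cases}U_x(z,y)&\text{if }z\leq y,\\ -L_x(y,z)&\text{if }z>y.\end{cases}
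\]

\begin{lemm}\label{lem-add}
If $u\leq v\leq w$, then $U_x(u,w)=U_x(u,v)+U_x(v,w)$, and likewise for $L_x$. Moreover, $D_x(u,w)\leq D_x(u,v)+D_x(v,w)$ for all $u,v,w\in[0,1]$.
\end{lemm}
\begin{proof}
Let $u<v<w$ and let $(s,s'')$ be a crossing of $[u,w]$. The IVP gives $s'\in S^*_v$ between $s$ and $s''$. Then $\beta(s,s'')=\beta(s,s')+\beta(s',s'')$, and the same holds for $\alpha$. Hence refining a partition can only decrease the sums defining $U_x$ and increase those defining $L_x$. This proves additivity.

Extend $U_x$ and $L_x$ to all pairs by antisymmetry. They are then additive for all triples, and $D_x=\max\{U_x,L_x\}$ by~\eqref{eq-LU}. The triangle inequality follows.
\end{proof}

\begin{prot}\label{prop-section}
Let $x\in[0,1]$. A function $h$ on $[0,1]$ equals $C(x,\cdot)$ for some $C\in\Cg$ if and only if
\begin{itemize}
\item[{\rm (i)}] $g(s,z)-(s-x)^+\leq h(z)\leq g(s,z)+(x-s)^+$ for all $(s,z)\in S^*$;
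\item[{\rm (ii)}] $h(y)-h(z)\leq D_x(z,y)$ for all $y,z\in[0,1]$.
\end{itemize}
\end{prot}
\begin{proof}
Condition (ii) says that $L_x(u,v)\leq h(v)-h(u)\leq U_x(u,v)$ for $u<v$. So necessity follows from~\eqref{eq-LU} and the fact that $C$ is a quasi-copula.

Conversely, extend $g$ to $T=S^*\cup(\{x\}\times[0,1])$ by $g(x,z)=h(z)$. By (i), the extension is well defined and satisfies (E1). By Lemma~\ref{lem-ivp} and Theorem~\ref{thm-exist}, it remains to check (E2) on $T$.

Let $c,c'$ be crossings of $[u,v]$ in $T$ with $\max c\leq\min c'$. If $x<\min c$ or $x>\max c'$, both are crossings in $S^*$, where (E2) holds. So assume $\min c\leq x\leq\max c'$. If $\max c\geq x$, then $\alpha(c)\leq h(v)-h(u)$ by Lemma~\ref{lem-cross}. If $\max c<x$, then $c$ is a crossing in $S^*$ and $\alpha(c)\leq L_x(u,v)\leq h(v)-h(u)$. In the same way, $h(v)-h(u)\leq\beta(c')$. Thus $\alpha(c)\leq\beta(c')$.
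\end{proof}

The extreme solutions of (i) and (ii) are found as in McShane's extension of Lipschitz functions~\cite{M34}.

\begin{thrm}\label{thm-formula}
Let $S$ have the IVP and let $g$ be admissible. Then, for all $(x,y)\in[0,1]^2$,
\begin{align}
\oC(x,y)&=\inf_{(s,z)\in S^*}\{g(s,z)+(x-s)^++D_x(z,y)\},\label{eq-sup}\\
\uC(x,y)&=\sup_{(s,z)\in S^*}\{g(s,z)-(s-x)^+-D_x(y,z)\}.\label{eq-inf}
\end{align}
For each $x$, each bound is attained on the whole line $\{x\}\times[0,1]$ by a single member of $\Cg$.
\end{thrm}
\begin{proof}
Fix $x$, and let $h(y)$ be the right-hand side of~\eqref{eq-sup}. For $C\in\Cg$, the function $C(x,\cdot)$ satisfies (i) and (ii), so $C(x,\cdot)\leq h$. In particular, $h$ satisfies the lower estimate in (i). The terms with $z=y$ give the upper estimate, and the triangle inequality for $D_x$ gives (ii). By Proposition~\ref{prop-section}, $h=C(x,\cdot)$ for some $C\in\Cg$.

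Similarly, the right-hand side of~\eqref{eq-inf} is at most $C(x,y)$ for all $C\in\Cg$, and it satisfies (i) and (ii).
\end{proof}

Thus $\oC$ and $\uC$ arise from $A_g$ and $B_g$ when the vertical Lipschitz term is replaced by $D_x$. By the last assertion of the theorem, \eqref{eq-cross} and~\eqref{eq-LU} also hold with $\oC$ in place of $C$. For a band, many terms in~\eqref{eq-sup} can be dropped.

\begin{prot}\label{prop-above}
Let $S$ be a band, $x\in[a,b]$ and $y\geq\phi^+(x)$. Then
\begin{equation}\label{eq-above}
\oC(x,y)=\min\{g(s,z)+x-s+U_x(z,y)\mid (s,z)\in S^*,\ s\leq x,\ \phi^+(x)\leq z\leq y\}.
\end{equation}
\end{prot}
\begin{proof}
The minimum exists by compactness and continuity, and each of its terms occurs in~\eqref{eq-sup}. Let $w=\phi^+(x)$, and let $\tau$ be the term of~\eqref{eq-sup} given by some other $(s,z)\in S^*$. We show that $\tau$ is at least some term of~\eqref{eq-above}.

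(a) Let $z\leq w$. By additivity and~\eqref{eq-sup} at $(x,w)$, we have $\tau\geq g(x,w)+U_x(w,y)$.

(b) Let $z>w$ and $s>x$. The crossing $(x,s)$ of $[w,z]$ gives $U_x(w,z)\leq g(s,z)-g(x,w)$. Hence
\[
\tau\geq g(x,w)+D_x(w,z)+D_x(z,y)\geq g(x,w)+U_x(w,y).
\]

(c) Let $z>y$ and $s\leq x$. Put $s'=\max(S^*_y\cap[0,x])$. Every point of $S^*\cap([0,x]\times[y,1])$ has abscissa at most $s'$. This is trivial if $y=w$, and otherwise follows from the IVP applied to that point and $(x,w)$. Hence $s\leq s'$ and
\[
L_x(y,z)=L_{s'}(y,z)\leq\oC(s',z)-g(s',y)\leq g(s,z)+s'-s-g(s',y).
\]
Therefore $\tau=g(s,z)+x-s-L_x(y,z)\geq g(s',y)+x-s'$.
\end{proof}

The rotation gives the corresponding formula below the band.

\begin{exa}\label{exa-increasing}
Let $S$ be the graph of $\phi\in\Phi$ and $0<x<1$. Since $\max\{0,t+\phi(t)-1\}\leq\Gamma(t)\leq\min\{t,\phi(t)\}$, crossings that join the graph to an edge of the square do not affect $r_x$ above the graph or $l_x$ below it. Hence
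\begin{align*}
r_x(\phi(s),\phi(t))&=\phi(t)-\phi(s)-(\tilde\Gamma(t)-\tilde\Gamma(s))^+&&(x\leq s<t),\\
l_x(\phi(s),\phi(t))&=(\hat\Gamma(s)-\hat\Gamma(t))^+&&(s<t\leq x).
\end{align*}
In the same ranges,
\begin{equation}\label{eq-TV}
\begin{aligned}
U_x(\phi(s),\phi(t))&=\phi(t)-\phi(s)-\tfrac12\big(\mathbb V_s^t(\tilde\Gamma)+\tilde\Gamma(t)-\tilde\Gamma(s)\big),\\
L_x(\phi(s),\phi(t))&=\tfrac12\big(\mathbb V_s^t(\hat\Gamma)-\hat\Gamma(t)+\hat\Gamma(s)\big).
\end{aligned}
\end{equation}
Formula~\eqref{eq-above} reads $\oC(x,y)=\min\{x,\Gamma(x)+U_x(\phi(x),y)\}$, which is~\eqref{eq-OSZ}.
\end{exa}

\begin{exa}\label{exa-diamond}
Let $S=\{(x,y)\mid |x-\frac12|+|y-\frac12|\leq\frac12\}$ and $g=\Pi|_S$. Let $0<x<\frac12$ and $x+\frac12\leq u<v$. Every crossing $c$ of $[u,v]$ with $\min c\geq x$ has $\max c\geq v-\frac12$. By~\eqref{eq-cross} for $\Pi$, it satisfies $\beta(c)\geq(v-\frac12)(v-u)$, with equality for $c=(v-\frac12,v-\frac12)$. Hence $U_x(u,v)=\int_u^v(z-\frac12)\,{\rm d}z$, and
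\[
\oC(x,y)=\min\{x,\ xy+\tfrac12(y-x-\tfrac12)^2\}\qquad(y\geq x+\tfrac12).
\]
\end{exa}

\section{Characterization for the pointwise supremum of $\Cg$ to be a copula}\label{Sec-Cop}

In this section $S$ is a band, $g$ is admissible and $Q=\oC$. We first show that $Q$ has no negative mass away from $S$.

\begin{lemm}\label{lem-off}
If the interior of a rectangle $R$ does not meet $S$, then $V_Q(R)\geq0$.
\end{lemm}
\begin{proof}
By continuity we may assume that $R=[x,x']\times[u,v]$ does not meet $S^*$. After cutting $R$ at the abscissas $a$ and $b$, we may also assume that $[x,x']$ lies in $[0,a]$, $[a,b]$ or $[b,1]$.

If we replace $C\in\Cg$ by $\min\{t,C(a,y)\}$ at the points $(t,y)$ with $t\leq a$, we obtain another member of $\Cg$. Hence $Q(t,y)=\min\{t,Q(a,y)\}$ for $t\leq a$, and this function gives nonnegative volume to rectangles. The case $[x,x']\subseteq[b,1]$ follows by rotation.

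Let $[x,x']\subseteq[a,b]$. By the IVP, $R$ lies entirely above or entirely below $S$. By rotation we may assume that it lies above. Let $(s,z)$ attain the minimum in~\eqref{eq-above} at $(x',v)$.

(a) If $z\leq u$, additivity gives $Q(x',v)\geq Q(x',u)+U_{x'}(u,v)$. On the other hand, $Q(x,v)-Q(x,u)\leq U_x(u,v)\leq U_{x'}(u,v)$. So $V_Q(R)\geq0$.

(b) If $z>u$, then $s<x$, because $(s,z)\notin R$. Hence
\[
Q(x,v)\leq g(s,z)+x-s+U_x(z,v)\leq Q(x',v)-(x'-x).
\]
Since $Q(x',u)-Q(x,u)\leq x'-x$, again $V_Q(R)\geq0$.
\end{proof}

Next we describe how a band meets a typical horizontal line.

\begin{dfnt}
A number $t\in\,]a,b[$ is \emph{rising} (resp.\ \emph{falling}) if $\phi^-(t)=\phi^+(t)$ and $\phi^-,\phi^+$ have the same finite positive (resp.\ negative) derivative at $t$. A point $(t,y)\in S$ is \emph{steep} if there are $(t_n,y_n)\in S$ with $y_n\neq y$, $y_n\to y$ and $(t_n-t)/(y_n-y)\to0$.
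\end{dfnt}

We write $\phi(t)$ for $\phi^\pm(t)$ when the two values agree. For the graph of a continuous $\phi$, rising means $0<\phi'(t)<\infty$. By (F2) and (F3),
\begin{equation}\label{eq-null}
\text{a set of rising numbers is null if and only if its image under $\phi$ is null.}
\end{equation}

\begin{lemm}\label{lem-level}
For almost every $y$ the following holds: if $(t,y)\in S$, then $(t,y)$ is steep, or $t$ is rising, or $t$ is falling.
\end{lemm}
\begin{proof}
Let $T$ be the set of abscissas of the points of $S$ that are not steep. Over $t\in T$, the section of $S$ is a single point. By compactness $\phi^\pm$ are continuous at $t$, and then ${\rm lip}\,\phi^\pm(t)<\infty$ because the point is not steep. By (F1), both functions are differentiable at almost every $t\in T\cap\,]a,b[$. Their derivatives agree there, since $\phi^+-\phi^-$ has a minimum at $t$. So the members of $T$ that are neither rising nor falling lie in a null set or in $\{(\phi^+)'=0\}$. By (F2), their image under $\phi^+$ is null.
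\end{proof}

We call a rising number $t$ \emph{slack} if, with $y=\phi(t)$, every $s\in S^*_y$ satisfies
\begin{equation}\label{eq-slack}
g(t,y)-g(s,y)<t-s\quad\text{if }s<t,\qquad g(s,y)>g(t,y)\quad\text{if }s>t.
\end{equation}

\begin{lemm}\label{lem-slack}
Let $t$ be slack and $y=\phi(t)$. There is $\eta>0$ such that, for $t-\eta<x<t<x'<t+\eta$ and $0<h<\eta$,
\[
Q(x,y+h)-Q(x,y)=U_t(y,y+h),\qquad Q(x',y)-Q(x',y-h)=L_t(y-h,y).
\]
\end{lemm}
\begin{proof}
The rotation preserves slackness and interchanges the two equalities, so we prove the first. Choose $\delta\in\,]0,t-a[$ with $\phi^+<y$ on $[t-\delta,t[$. By~\eqref{eq-slack} and compactness, there is $\eta\in\,]0,\min\{\delta,1-y\}[$ such that
\[
g(s,z)+t-s>g(t,y)+2\eta\quad\text{for all }(s,z)\in S^*\cap([0,t-\delta]\times[y,y+\eta]).
\]
Let $(s,z)$ attain the minimum in~\eqref{eq-above} at $(x,y+h)$. If $z\geq y$, then $s<t-\delta$ and
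\[
Q(x,y+h)\geq g(s,z)+x-s>g(t,y)+\eta>Q(x,y)+h,
\]
which is impossible for a quasi-copula. So $z<y$, and additivity gives $Q(x,y+h)\geq Q(x,y)+U_x(y,y+h)$. Equality holds by~\eqref{eq-LU}. Finally, $U_x(y,y+h)=U_t(y,y+h)$, because $S^*$ does not meet $[x,t[\,\times[y,1]$.
\end{proof}

For rising $t$ put, when the limits exist,
\[
\rho^+(t)=\lim_{h\downarrow0}\frac{U_t(\phi(t),\phi(t)+h)}{h},\qquad
\rho^-(t)=\lim_{h\downarrow0}\frac{L_t(\phi(t)-h,\phi(t))}{h}.
\]

\begin{thrm}\label{thm-copula}
Let $S$ be a band and let $g$ be admissible. Then $\rho^\pm(t)$ exist for almost every slack $t$. The function $\oC$ is a copula if and only if $\rho^+(t)\leq\rho^-(t)$ for almost every slack $t$.
\end{thrm}
\begin{proof}
Call $y\in\,]0,1[$ \emph{regular} if it satisfies the conclusion of Lemma~\ref{lem-level}, the derivative $K_y(x)=\partial Q(x,y)/\partial y$ exists for all rational $x\in[0,1]$, and $y\neq\phi^\pm(x)$ for all rational $x\in[a,b]$. Almost every $y$ is regular.

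By~\eqref{eq-null}, $y=\phi(t)$ is regular for almost every slack $t$. For such $t$, Lemma~\ref{lem-slack} shows that both limits exist and that
\begin{equation}\label{eq-rho}
\rho^+(t)=K_y(x),\qquad\rho^-(t)=K_y(x')
\end{equation}
for all rational $x<t<x'$ close enough to $t$.

\emph{Necessity:} If $Q$ is a copula, then $K_y$ is increasing, and~\eqref{eq-rho} gives the inequality.

\emph{Sufficiency:} By~\eqref{eq-null}, the slack numbers at which the inequality fails have a null image. Fix a regular $y$ outside this image. We claim that $K_y(x)\leq K_y(x')$ for all rational $x<x'$. Since $Q$ is Lipschitz, integrating in $y$ and using continuity will then show that $Q$ is a copula.

Suppose first that there is a steep point $(t,y)\in S$ with $x\leq t\leq x'$, and take $(t_n,y_n)$ as in the definition. We may assume that $t_n\in[x,x']$. Indeed, if $t$ is $x$ or $x'$, then regularity gives $\phi^-(t)<y<\phi^+(t)$, and we can take $t_n=t$. The points $(t,y)$ and $(t_n,y_n)$ give a crossing $c_n$ of the interval $J_n$ between $y$ and $y_n$. By~\eqref{eq-cross} for $Q$,
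\[
V_Q([x,x']\times J_n)\geq\alpha(c_n)-\beta(c_n)=-|t_n-t|.
\]
Dividing by $|y_n-y|$ and letting $n\to\infty$ proves the claim.

Suppose now that there is no such point. Then every $t\in[x,x']$ with $(t,y)\in S$ is rising or falling, and it is irrational by regularity. These numbers are isolated and form a compact set, so there are finitely many. After subdividing $[x,x']$ at rational points, we may assume that it contains none of them, or that it contains exactly one, $t$, and is as short as we wish. It is enough to show that one of $[x,x']\times[y,y+h]$ and $[x,x']\times[y-h,y]$ has nonnegative volume for all small $h>0$.

(a) \emph{There is no such $t$.} Then $[x,x']\times[y,y+h]$ does not meet $S$ for small $h$, and Lemma~\ref{lem-off} applies.

(b) \emph{$t$ is falling.} We may assume that $\phi^->y$ on $[x,t[$ and $\phi^+<y$ on $]t,x']$. For $0<h<\phi^-(x)-y$, let $s$ be the least number in $[x,t]$ with $(s,y+h)\in S$. It exists by the IVP, which also shows that the interior of $[x,s]\times[y,y+h]$ does not meet $S$. Neither does the interior of $[t,x']\times[y,y+h]$. So both rectangles have nonnegative volume. The remaining rectangle $R=[s,t]\times[y,y+h]$ has its upper left and lower right corners in $S$. Hence $V_Q(R)\geq V_C(R)\geq0$ for any $C\in\Cg$.

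(c) \emph{$t$ is rising but not slack.} We may assume that $\phi^+<y$ on $[x,t[$ and $\phi^->y$ on $]t,x']$. Suppose that the first inequality in~\eqref{eq-slack} fails for some $s<t$. We may assume $x\geq s$, and then $Q(t,y)-Q(x,y)=t-x$. By the Lipschitz property, $V_Q([x,t]\times[y-h,y])\geq0$. By Lemma~\ref{lem-off}, also $V_Q([t,x']\times[y-h,y])\geq0$. If the second inequality in~\eqref{eq-slack} fails, apply the rotation.

(d) \emph{$t$ is slack.} Here the claim follows directly from~\eqref{eq-rho} and the choice of $y$.
\end{proof}

We can now determine the bands on which a greatest copula always exists.

\begin{thrm}\label{thm-always}
For a band $S$, the following are equivalent:
\begin{itemize}
\item[{\rm (i)}] $\Cg$ has a greatest element for every admissible prescription $g$ on $S$;
\item[{\rm (ii)}] $\Cg$ has a greatest element for $g=\Pi|_S$;
\item[{\rm (iii)}] the set of rising numbers is null.
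\end{itemize}
The same holds with ``smallest'' and ``falling'' in place of ``greatest'' and ``rising''.
\end{thrm}
\begin{proof}
By reflection it suffices to prove the first statement. Theorem~\ref{thm-copula} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial. Suppose that (iii) fails, and let $g=\Pi|_S$.

Take rational $p<q$ in $]a,b[$ and an integer $m\geq1$, and put $S'=S\cap([p,q]\times[0,1])$. Consider the points $(t,y)\in S'$ such that
\begin{equation}\label{eq-cone}
\text{every }(s,z)\in S'\text{ satisfies }z-y=\theta(s-t)\text{ for some }\theta\in[1/m,m].
\end{equation}
Their abscissas form a compact set $E$, over which the sections of $S$ are single points. Every rising number lies in one of these countably many sets. So we can choose $p,q,m$ with $\lambda(E)>0$. Put
\[
F(x)=\lambda(E\cap[0,x]),\qquad G(y)=\lambda(\{t\in E\mid\phi(t)\leq y\}).
\]
The function $F$ is $1$-Lipschitz. By~\eqref{eq-cone}, $G$ is $m$-Lipschitz and $F(s)=G(z)$ for all $(s,z)\in S'$.

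Let $t_0\in E\cap\,]p,q[$ be a density point of $E$. Then $0<\phi(t_0)<1$ by~\eqref{eq-cone}. Choose a smooth function $\chi$ with compact support in $]p,q[\,\times\,]0,1[$ that equals $1$ near $(t_0,\phi(t_0))$, and put
\[
H(x,y)=\chi(x,y)\big(F(x)-G(y)\big).
\]
Then $H$ vanishes on $S$ and on the boundary of the square. Its mixed derivative, in the sense of distributions, is the bounded function $\chi_{xy}(F-G)+\chi_yF'-\chi_xG'$. Hence $\Pi\pm\epsilon H\in\Cg$ for some $\epsilon>0$, and $Q\geq\Pi+\epsilon|H|$.

Let $t\in E$ be larger than $t_0$ and close to it, and put $R=[t_0,t]\times[\phi(t_0),\phi(t)]$. At the lower left and upper right corners of $R$ we have $Q=\Pi$. At the other two corners, $|H|=\lambda(E\cap[t_0,t])$. Therefore
\[
V_Q(R)\leq m(t-t_0)^2-2\epsilon\,\lambda(E\cap[t_0,t]).
\]
As $t_0$ is a density point, this is negative for $t$ close enough to $t_0$. So (ii) fails.
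\end{proof}

\begin{corl}\label{cor-both}
For every admissible prescription on $S$, both~\eqref{eq-sup} and~\eqref{eq-inf} are copulas in each of the following cases:
\begin{itemize}
\item[{\rm (i)}] $S$ is a band with $\phi^-<\phi^+$ almost everywhere, for instance a compact convex set with nonempty interior;
\item[{\rm (ii)}] $S$ is the graph of a continuous nowhere differentiable function;
\item[{\rm (iii)}] $S$ is the graph of a continuous function $\phi$ with $\phi'=0$ almost everywhere.
\end{itemize}
\end{corl}

In these cases $\oC$ maximizes and $\uC$ minimizes $\int f\,{\rm d}C$ over $\Cg$ for all continuous $2$-increasing $f$ at once, since such integrals increase with $C$~\cite{T80}. A related extremal coupling, for mass confined to one side of an increasing curve, appears in~\cite{AMZ20,NW22}. By contrast, if $\phi$ is absolutely continuous and not monotone, Theorem~\ref{thm-always} shows that the copulas with section $t\phi(t)$ along $\phi$ have neither a greatest nor a smallest element.

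\begin{remk}
Theorem~\ref{thm-always} does not extend to all compact sets. As in~\cite[Example~1]{T11}, prescribe $0$ at $(\frac13,\frac13)$ and $\frac13$ at $(\frac23,\frac23)$. The two shuffles given by the cyclic permutations of three equal blocks show that $\oC(\frac13,\frac23)=\oC(\frac23,\frac13)=\frac13$. So $\oC$ is not a copula.
\end{remk}

We return to increasing curves.

\begin{corl}\label{cor-Phi}
Let $\phi\in\Phi$ and let $g$ be admissible on the graph of $\phi$. Then $\oC$ is a copula if and only if $\Gamma'(t)\in\{0,1+\phi'(t)\}$ almost everywhere on
\[
\{t\mid\Gamma(t)<\min\{t,\phi(t)\}\ \text{and}\ 0<\phi'(t)<\infty\}.
\]
\end{corl}
\begin{proof}
The displayed set is the set of slack numbers. The variation function of a function $f$ of bounded variation has derivative $|f'|$ almost everywhere. Apply this to $\tilde\Gamma\circ\phi^{-1}$ and $\hat\Gamma\circ\phi^{-1}$. By~\eqref{eq-TV} and~\eqref{eq-null}, at almost every rising number
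\[
\rho^+=\frac{\min\{\Gamma',\phi'\}}{\phi'},\qquad\rho^-=\frac{(\Gamma'-1)^+}{\phi'}.
\]
Since $\phi'>0$ and $0\leq\Gamma'\leq1+\phi'$, we have $\rho^+\leq\rho^-$ exactly when $\Gamma'\in\{0,1+\phi'\}$.
\end{proof}

\begin{remk}
Proposition~4.6 of~\cite{OSZ24} states that the condition of Corollary~\ref{cor-Phi}, without the restriction on $\phi'$, is sufficient, and the converse is left open there. By the corollary, the converse holds if $\phi'>0$ almost everywhere. It fails if $\phi$ is singular and $\Gamma(t)=t\phi(t)$. Then $\oC$ is a copula, although $\Gamma'=\phi\notin\{0,1\}$ almost everywhere.

It is also asked in~\cite{OSZ24} whether $\phi={\rm id}$ whenever $\oC$ is a copula equal to $\min\{x,y,\frac12(\Gamma(x)+\Gamma(\phi^{-1}(y)))\}$. The answer is no. Take $\phi(t)=\min\{2t^2,t\}$ and $\Gamma(t)=(2t-1)^+$. The function in question is $\min\{x,y,(x-\frac12)^++(y-\frac12)^+\}$, the greatest copula vanishing at $(\frac12,\frac12)$. It has section $\Gamma$, so it equals $\oC$.
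\end{remk}

\section{Coincidence of the pointwise supremum of $\Cg$ and $A_g$}\label{Sec-Coin}

We finally ask when the bounds for quasi-copulas are already best possible for copulas.

\begin{thrm}
Let $S$ be a band and let $g$ be admissible. Then $\oC=A_g$ if and only if
\[
l_x(u,v)\leq A_g(x,v)-A_g(x,u)\leq r_x(u,v)\qquad\text{for all $x$ and all $u<v$.}
\]
The same statement holds for $\uC$ and $B_g$.
\end{thrm}
\begin{proof}
Necessity follows from~\eqref{eq-cross} and the last assertion of Theorem~\ref{thm-formula}. Conversely, summing over partitions shows that $A_g(x,\cdot)$ satisfies condition (ii) of Proposition~\ref{prop-section}. It satisfies (i) because $A_g$ is a quasi-copula that agrees with $g$. So $A_g(x,\cdot)$ is a section of a member of $\Cg$, and $A_g\leq\oC\leq A_g$. The argument for $B_g$ is the same.
\end{proof}

On convex sets, coincidence is the exception.

\begin{prot}
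Let $S\subseteq\,]0,1[^2$ be a compact convex set with nonempty interior that is not a rectangle with sides parallel to the axes. Let $g=C|_S$, where the copula $C$ has a density lying between two positive constants. Then $\oC\neq A_g$ or $\uC\neq B_g$.
\end{prot}
\begin{proof}
Let $R$ be the smallest rectangle with sides parallel to the axes that contains $S$. Some corner of $R$ is not in $S$. By rotation and reflection we may assume that it is the upper left one. Then there are $a<t<t_1\leq b$ with $w:=\phi^+(t)<\phi^+(t_1)$. Put $P=(t,w+h)$, with $h>0$ small.

The segment from $(t,w)$ to $(t_1,\phi^+(t_1))$ contains a point $(s,w+h)\in S$ with $0<s-t=O(h)$. Since $\phi^-(t)<w$ and $\phi^-$ is continuous at $t$, also $(s,w)\in S$. Applying~\eqref{eq-cross} to the crossing $(s,s)$, we get
\[
\oC(P)\leq C(P)+V_C([t,s]\times[w,w+h])=C(P)+O(h^2).
\]
On $R$, the difference quotients of $C$ in each variable lie in $[\gamma,1-\gamma]$ for some $\gamma>0$. So each term of $A_g(P)$ that comes from $S$ exceeds $C(P)$ by at least $\gamma\,{\rm dist}(P,S)$. This distance is at least a positive multiple of $h$, because $S$ has a non-vertical supporting line at $(t,w)$. The terms that come from the edges are at least $\min\{t,w\}>C(t,w)$. Hence $A_g(P)>\oC(P)$ for small $h$.
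\end{proof}

The difference can be large. In Example~\ref{exa-diamond} we have $z(1-s)\leq\frac9{16}$ for $(s,z)\in S$, so $A_g(x,y)\geq\min\{x,y-\frac9{16}\}$. At the point $(\frac14,\frac{13}{16})$ this gives
\[
\Pi=\tfrac{104}{512},\qquad\oC=\tfrac{105}{512},\qquad A_g=\tfrac{128}{512}.
\]

\end{document}
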